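\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\MSB}{\mathrm{MSB}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Superadditivity and reversibility]{Superadditivity for Dirichlet Processes
Comes from Reversibility, with Sharp Inequalities between Spherical Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
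Perrault et al.\ showed that the cumulant generating function (CGF)
$\alpha\mapsto\log\E\exp(\alpha\int f\,dX)$ of a Dirichlet process
$X\sim\DP(\alpha\nu_0)$ is superadditive. We ask what survives when the atoms of
the stick-breaking construction form a stationary Markov chain. For every
reversible chain, we prove that this CGF divided by $\alpha$ is nondecreasing.
This implies superadditivity and is new already for the Dirichlet process. If $f$
may vary along the stick, superadditivity characterizes reversibility among finite
irreducible chains. Applied to a chain of random reflections, the result shows
that the rescaled Bessel functions of any root system are monotone in the
multiplicity. We also find the optimal reverse inequality. In particular, the
orthogonal and unitary spherical integrals satisfy
\[
I_O(A,B)^2\le I_U(2A,B)\le \pi^{(N-1)/2}\,\Gamma\bigl(\tfrac{N+1}{2}\bigr)\,I_O(A,B)^2
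\]
for all real symmetric $N\times N$ matrices, and both constants are best possible.
\end{abstract}

\maketitle

\section{Introduction}

The Dirichlet process (DP) of Ferguson \cite{ferguson} is the standard prior on
probability measures in Bayesian nonparametrics. Its finite-dimensional versions
also occur in random matrix theory, because the squared moduli of the coordinates
of a uniform unit vector have a Dirichlet law. The scale parameter then records
whether the vector is real, complex or quaternionic. Inequalities that compare
different values of this parameter are therefore of interest in both subjects.

We first fix notation. Let $\Omega$ be a compact metric space, and let
$\mathcal F(\Omega)$ be the Banach space of bounded Borel functions on $\Omega$
with the supremum norm. We write $\mu(f)=\int f\,d\mu$, and $\KL{\mu}{\nu}$ for the
Kullback--Leibler divergence. For $\alpha>0$ and a probability measure $\nu_0$ on
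$\Omega$, Sethuraman \cite{sethuraman} constructs $X\sim\DP(\alpha\nu_0)$ as
\begin{equation}\label{eq:stick}
X=\sum_{j\ge1}Y_j\prod_{i<j}(1-Y_i)\,\delta_{\omega_j}.
\end{equation}
Here the $Y_j$ are i.i.d.\ $\mathrm{Beta}(1,\alpha)$, and the atoms $\omega_j$ are
i.i.d.\ with law $\nu_0$ and independent of $(Y_j)$. We study the normalized
cumulant generating function (CGF)
\begin{equation}\label{eq:Lambda}
\Lambda_\alpha(f)\triangleq\frac1\alpha\log\E\bigl[e^{\alpha X(f)}\bigr].
\end{equation}

The limit of $\Lambda_\alpha(f)$ as $\alpha\to\infty$ is governed by the large
deviation principle for the DP \cite{ganesh}. Perrault, Belomestny, M\'enard,
Moulines, Naumov, Tiapkin and Valko \cite{source} proved that
$\alpha\mapsto\alpha\Lambda_\alpha(f)$ is superadditive, so that the limit is an
upper bound for every $\alpha$. Later work of Perrault \cite{perrault1,perrault2}
extends the approach to tail probabilities and improves the resulting deviation
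bounds. These arguments use exact algebraic features of the DP, such as
neutrality, moment formulas and the Gamma representation. Such features are in
general lost when the atoms in \eqref{eq:stick} are dependent.

This raises the question that we answer here: \emph{which property of the atoms
makes the CGF superadditive?} We let $(\omega_j)$ be a stationary Markov chain, as
in the stick-breaking processes of Dietz, Lippitt and Sethuraman \cite{dls}. The
relevant property turns out to be reversibility. For every reversible chain,
$\Lambda_\alpha(f)$ is nondecreasing in $\alpha$, with an entropy remainder
(Theorem~\ref{thm:main}). For finite irreducible chains, and test functions that
may vary along the stick, reversibility is also necessary
(Theorem~\ref{thm:converse}).

Dependent atoms are exactly what is needed to pass from a random vector to a
random matrix. Consider the spherical integrals, taken with respect to the Haar
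probability measures,
\[
I_O(A,B)\triangleq\int_{O(N)}e^{\tr(AQBQ^{\top})}\,dQ,\qquad
I_U(A,B)\triangleq\int_{U(N)}e^{\tr(AQBQ^{*})}\,dQ .
\]
The second is an explicit determinant \cite{hc,iz}, while no such formula is known
for the first. For $B$ of rank one, the superadditivity of \cite{source} gives
$I_O(A,B)^2\le I_U(2A,B)$. We prove this in every rank and determine the best
constant in the opposite direction (Corollary~\ref{cor:OU}). Both bounds extend to
every root system and every pair of proportional multiplicities
(Theorem~\ref{thm:bessel}).

Section~\ref{sec:msb} describes the Markovian model. Section~\ref{sec:main} derives
the monotonicity theorem from a comparison lemma and proves its converse. The
lemma is proved in Section~\ref{sec:proof}, and Section~\ref{sec:app} treats
spherical integrals.

\section{Markovian stick-breaking}\label{sec:msb}

Let $P$ be a Markov kernel on $\Omega$ with invariant probability $\nu_0$, and put
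$L\triangleq P-I$.

\begin{definition}[Reversibility]
The kernel $P$ is reversible if the measure $\nu_0(d\omega)P(\omega,d\omega')$ on
$\Omega^2$ is symmetric. Equivalently, $L$ is self-adjoint on $L^2(\nu_0)$.
\end{definition}

\begin{definition}[Markovian stick-breaking, see \cite{dls}]
We write $X\sim\MSB(\alpha,P)$ if $X$ is given by \eqref{eq:stick}, where
$(\omega_j)$ is a Markov chain with kernel $P$ and initial law $\nu_0$,
independent of $(Y_j)$. We define $\Lambda_\alpha(f)$ by \eqref{eq:Lambda}.
\end{definition}

The DP corresponds to the reversible kernel $P(\omega,\cdot)=\nu_0$. The result
that we extend is the following.

\begin{theorem}[{see \cite[Lemma 3.2 and Theorem 3.3]{source}}]\label{thm:source}
For the DP and continuous $f$, the map $\alpha\mapsto\alpha\Lambda_\alpha(f)$ is
superadditive, and $\Lambda_\alpha(f)\le\sup_\nu\,(\nu(f)-\KL{\nu_0}{\nu})$, where
$\nu$ ranges over probability measures on $\Omega$.
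\end{theorem}

It is useful to read $\alpha$ as a speed. Let $0=\tau_0<\tau_1<\cdots$ be the
arrival times of a unit-rate Poisson process independent of the atoms. Set
$\xi_t=\omega_j$ for $\tau_{j-1}\le t<\tau_j$. Then $\xi$ is a stationary Markov
process with generator $L$. The variables $Y_j=1-e^{-(\tau_j-\tau_{j-1})/\alpha}$
are i.i.d.\ $\mathrm{Beta}(1,\alpha)$, and with this choice \eqref{eq:stick} becomes
\begin{equation}\label{eq:occupation}
X=\int_0^\infty e^{-s}\,\delta_{\xi_{\alpha s}}\,ds .
\end{equation}
The time $s$ labels the point $1-e^{-s}$ of the stick, and we may let the test
function depend on it.

\begin{definition}[Potential]
A potential is a continuous map $V\colon[0,\infty)\to\mathcal F(\Omega)$ such that
$\int_0^\infty\|V_s\|_\infty\,ds<\infty$. We set
\[
\Lambda_\alpha[V]\triangleq\frac1\alpha\log
\E\exp\Bigl(\alpha\int_0^\infty V_s(\xi_{\alpha s})\,ds\Bigr).
\]
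We denote by $\mu_\alpha^V$ the law of $\xi_0=\omega_1$ under the probability
measure whose density is proportional to the exponential in this formula. For
$V_s=e^{-s}f$ we have $\Lambda_\alpha[V]=\Lambda_\alpha(f)$, and we write
$\mu_\alpha^f$ for $\mu_\alpha^V$.
\end{definition}

\begin{fact}[Feynman--Kac formula]\label{fact:FK}
Let $V\colon[0,T]\to\mathcal F(\Omega)$ be continuous and let
$\varphi\in\mathcal F(\Omega)$. The linear equation
$\dot v_s=-\alpha(L+V_s)v_s$, $v_T=\varphi$, has a unique solution in
$\mathcal F(\Omega)$, namely
\[
v_s(\omega)=\E\Bigl[\exp\Bigl(\alpha\int_s^TV_r(\xi_{\alpha r})\,dr\Bigr)
\varphi(\xi_{\alpha T})\Bigm|\xi_{\alpha s}=\omega\Bigr].
\]
\end{fact}

\section{A bound through monotonicity of the CGF}\label{sec:main}

Our results rest on a comparison between two speeds of the same chain.

\begin{lemma}[Comparison of speeds]\label{lem:speed}
Let $P$ be reversible. For every potential $V$ and all $0<\alpha<\beta$,
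\[
\Lambda_\beta[V]-\Lambda_\alpha[V]\ \ge\
\frac12\Bigl(\frac1\alpha-\frac1\beta\Bigr)\KL{\mu_\alpha^V}{\nu_0}.
\]
\end{lemma}

We prove this in Section~\ref{sec:proof} and first draw its consequences.

\begin{theorem}[Monotonicity of the normalized CGF]\label{thm:main}
Let $P$ be reversible and $f\in\mathcal F(\Omega)$. For all $0<\alpha<\beta$,
\begin{equation}\label{eq:main}
\Lambda_\beta(f)-\Lambda_\alpha(f)\ \ge\
\frac12\Bigl(\frac1\alpha-\frac1\beta\Bigr)\KL{\mu_\alpha^f}{\nu_0}.
\end{equation}
The right-hand side is positive unless $f$ is $\nu_0$-almost surely constant.
Moreover, $\alpha\mapsto\alpha\Lambda_\alpha(f)$ is superadditive.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:main} is Lemma~\ref{lem:speed} with $V_s=e^{-s}f$. It gives
$\alpha\Lambda_\alpha(f)+\beta\Lambda_\beta(f)\le(\alpha+\beta)\Lambda_{\alpha+\beta}(f)$
for all $\alpha,\beta>0$, which is superadditivity.

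To prove positivity, let $M(t)=\E[e^{\alpha tX(f)}]$. By stationarity, for $h\ge0$,
\[
M(e^{-h})=\E\exp\Bigl(\alpha\int_h^\infty e^{-s}f(\xi_{\alpha s})\,ds\Bigr).
\]
Taking the right derivative at $h=0$ gives
$M'(1)=\alpha\E[f(\xi_0)e^{\alpha X(f)}]$. Since $\log M$ is convex and vanishes at
$0$, we get $\mu_\alpha^f(f)=\alpha^{-1}(\log M)'(1)\ge\Lambda_\alpha(f)$.

Suppose that $f$ is not almost surely constant. Then neither is $X(f)$, because it
is close to $f(\omega_1)$ when $Y_1$ is close to $1$. Jensen's inequality is
therefore strict, so $\Lambda_\alpha(f)>\nu_0(f)$. Hence $\mu_\alpha^f\ne\nu_0$.
\end{proof}

\begin{remark}
As far as we know, Theorem~\ref{thm:main} is new for the DP. Superadditivity gives
$\Lambda_\alpha(f)\le\Lambda_\beta(f)$ when $\beta/\alpha$ is an integer, but does
not imply monotonicity. Letting $\beta\to\infty$ in \eqref{eq:main} also improves
the bound of Theorem~\ref{thm:source} by the term
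$\KL{\mu_\alpha^f}{\nu_0}/(2\alpha)$.
\end{remark}

\begin{remark}
The next stronger property, convexity of $\alpha\mapsto\alpha\Lambda_\alpha(f)$,
fails already for Beta laws. Take the DP with $\nu_0$ uniform on $\{0,1\}$, and
$f=-x\mathbf 1_{\{1\}}$. As $x\to\infty$,
\[
\alpha\Lambda_\alpha(f)+\frac\alpha2\log x\ \longrightarrow\
\log\frac{\Gamma(\alpha)}{\Gamma(\alpha/2)}-\frac\alpha2\log\alpha .
\]
The second derivative of the limit is
\[
\sum_{n\ge0}\Bigl(\frac1{(\alpha+2n+1)^2}-\frac1{(\alpha+2n)(\alpha+2n+2)}\Bigr)<0,
\]
so it is not a pointwise limit of convex functions.
\end{remark}

The increasing limit of $\Lambda_\alpha(f)$ gives the Markovian counterpart of the
bound in Theorem~\ref{thm:source}. Let $\lambda(f)$ be the top of the spectrum of
$L+f$ on $L^2(\nu_0)$. The upper estimate in the next proof is the usual energy
estimate for Feynman--Kac semigroups; see \cite{wu}.

\begin{corollary}[Bound on the CGF]\label{cor:limit}
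Let $P$ be reversible, and assume that $e^{L}(\omega,\cdot)\ge\varepsilon\nu_0$ for
some $\varepsilon>0$ and all $\omega$. For $f\in\mathcal F(\Omega)$, as
$\alpha\uparrow\infty$,
\[
\Lambda_\alpha(f)\ \uparrow\ \int_0^1\lambda(tf)\,\frac{dt}t .
\]
The assumption holds for the DP and for every irreducible chain on a finite set.
\end{corollary}

\begin{proof}
We show that $\Lambda_\alpha[V]\to\int_0^\infty\lambda(V_s)\,ds$. Both sides are
$1$-Lipschitz for the norm $\int_0^\infty\|V_s\|_\infty ds$. We may thus replace $V$
by a step function that takes values $f_1,\dots,f_n$ on consecutive intervals of
length $\delta$ and then vanishes. In this case
\[
e^{\alpha\Lambda_\alpha[V]}
=\nu_0\bigl(e^{\alpha\delta(L+f_1)}\cdots e^{\alpha\delta(L+f_n)}1\bigr)
\le\prod_{j=1}^ne^{\alpha\delta\lambda(f_j)} .
\]
By assumption, there is $c>0$ such that $e^{L+f_j}\varphi\ge c\,\nu_0(\varphi)$ for
all $j$ and all $\varphi\ge0$. For $\alpha\delta\ge1$, this yields
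\[
e^{\alpha\Lambda_\alpha[V]}\ge c^n\prod_{j=1}^n
\nu_0\bigl(e^{(\alpha\delta-1)(L+f_j)}1\bigr).
\]
Let $\varphi$ be bounded with $\nu_0(\varphi^2)=1$. Positivity of the semigroup and
Jensen's inequality for the spectral measure give
\[
\|\varphi\|_\infty^2\,\nu_0\bigl(e^{t(L+f_j)}1\bigr)
\ge\nu_0\bigl(\varphi\, e^{t(L+f_j)}\varphi\bigr)
\ge e^{t\,\nu_0(\varphi(L+f_j)\varphi)} .
\]
Letting $\alpha\to\infty$ and then optimizing over $\varphi$ for each $j$ proves the
convergence. It is monotone by Theorem~\ref{thm:main}.
\end{proof}

We now turn to the necessity of reversibility.

\begin{theorem}[Characterization of reversibility]\label{thm:converse}
Let $\Omega$ be finite and $P$ irreducible. The following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is reversible.
\item[(ii)] For every potential $V$, the map $\alpha\mapsto\Lambda_\alpha[V]$ is
nondecreasing.
\item[(iii)] For every potential $V$, the map $\alpha\mapsto\alpha\Lambda_\alpha[V]$
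is superadditive.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:speed} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) follows
as in Theorem~\ref{thm:main}. Assume (iii), so that $\Lambda_1[V]\le\Lambda_2[V]$
for all $V$. Let $H\subset L^2(\nu_0)$ be the subspace of centered functions. It is
invariant under $L$ and under the adjoint $L^*$, and $e^{rL}$ decays exponentially
on it. If $V$ takes values in $H$, then
$\Lambda_\alpha[tV]=\frac{t^2}2q_\alpha(V)+O(t^3)$, where
\begin{equation}\label{eq:var}
q_\alpha(V)=\alpha\operatorname{Var}\Bigl(\int_0^\infty V_s(\xi_{\alpha s})\,ds\Bigr)
=2\int_0^\infty\!\!\int_0^\infty\nu_0\bigl(V_s\,e^{rL}V_{s+r/\alpha}\bigr)\,ds\,dr .
\end{equation}
Thus $q_1(V)\le q_2(V)$.

Take $V_s=e^{-\varepsilon s}(g\cos bs+h\sin bs)$ with $g,h\in H$ and $b\ne0$. As
$\varepsilon\downarrow0$, dominated convergence gives
$2\varepsilon q_\alpha(V)\to S(b/\alpha)$, where
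\[
S(b)=\int_0^\infty\Bigl(\cos(br)\,\nu_0\bigl(ge^{rL}g+he^{rL}h\bigr)
+\sin(br)\,\nu_0\bigl(ge^{rL}h-he^{rL}g\bigr)\Bigr)dr .
\]
Hence $S(b)\le S(b/2)$ for $b$ of either sign, which forces $S'(0)=0$. Since $g$ and
$h$ are arbitrary, the operator $\int_0^\infty re^{rL}dr=L^{-2}$ is self-adjoint on
$H$. So $L^2=(L^*)^2$ on $H$, and $D=L-L^*$ satisfies $LD+DL^*=0$ there.
Consequently $e^{rL}De^{rL^*}$ does not depend on $r$. It tends to $0$ as
$r\to\infty$, so $D=0$ on $H$. As $L$ and $L^*$ both vanish on constants, $L=L^*$.
\end{proof}

\begin{remark}
Without reversibility, superadditivity can fail even for a fixed test function.
Let $P$ be the rotation $j\mapsto j+1$ of $\mathbb Z/6\mathbb Z$, and let
$f(j)=\sqrt2\cos(\pi j/3)$. For $V_s=e^{-s}f$, formula \eqref{eq:var} gives
$q_\alpha=\operatorname{Re}\,(\alpha^{-1}+1-e^{i\pi/3})^{-1}$. Thus
$q_3=15/26>24/43=q_6$, and $3\Lambda_3(tf)+3\Lambda_3(tf)>6\Lambda_6(tf)$ for small
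$t\neq0$.
\end{remark}

\section{Monotonicity for CGF of reversible chains}\label{sec:proof}

The proof evaluates the fast chain along the marginal laws of the tilted slow
chain, in variables that treat both directions of time alike. This change of
variables is borrowed from the theory of Schr\"odinger bridges \cite{cgp}, where
Conforti and Tamanini \cite{ct} study how the entropic cost of a diffusion depends
on the time parameter. The hyperbolic cosine below is the one found by Mielke,
Peletier and Renger \cite{mpr} in the large deviations of reversible jump
processes. We need no result from these works.

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
Fix $T>0$, and let $u,v,U\colon[0,T]\to\mathcal F(\Omega)$ solve
\[
\dot u=\alpha(L+V_s)u,\qquad \dot v=-\alpha(L+V_s)v,\qquad \dot U=\beta(L+V_s)U,
\qquad u_0=v_T=U_0=1 .
\]
By Fact~\ref{fact:FK}, applied after the substitution $s\mapsto T-s$ in the case of
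$u$ and $U$, these functions lie between two positive constants. Their logarithms
are therefore continuously differentiable in $\mathcal F(\Omega)$.

Put $Z_\alpha=\E\exp(\alpha\int_0^TV_s(\xi_{\alpha s})ds)=\nu_0(v_0)$. Since $L$ is
self-adjoint, $\nu_0(u_sv_s)$ does not depend on $s$. Hence $Z_\alpha=\nu_0(u_T)$,
and likewise $Z_\beta=\nu_0(U_T)$. Define
\[
\rho\triangleq\sqrt{uv/Z_\alpha},\qquad
g\triangleq\log u-\tfrac12\log(uv),\qquad
h\triangleq\log U-\tfrac12\log(uv),
\]
so that $(u,v,U)=\sqrt{Z_\alpha}\,\rho\,(e^{g},e^{-g},e^{h})$. Then
$\mu_s\triangleq\rho_s^2\nu_0$ is a probability measure, and by reversibility
\[
m_s(d\omega,d\omega')\triangleq\rho_s(\omega)\rho_s(\omega')\,\nu_0(d\omega)P(\omega,d\omega')
\]
is a symmetric measure on $\Omega^2$. Write
$\nabla\varphi(\omega,\omega')=\varphi(\omega')-\varphi(\omega)$.

We have $\partial_s(uv)=\alpha(vPu-uPv)$. For a fixed
$\varphi\in\mathcal F(\Omega)$, the symmetry of $m_s$ therefore gives
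\begin{equation}\label{eq:continuity}
\frac d{ds}\mu_s(\varphi)
=2\alpha\int\varphi(\omega)\sinh(\nabla g)\,dm_s
=-\alpha\int\nabla\varphi\,\sinh(\nabla g)\,dm_s .
\end{equation}
Next, $\mu_s(\partial_s\log(uv))=0$ because the mass of $\mu_s$ is constant. Also,
\[
\mu_s(PU/U)=\int e^{\nabla h}\,dm_s=\int\cosh(\nabla h)\,dm_s,
\]
and the same identity holds with $(u,g)$ in place of $(U,h)$. It follows that
\begin{equation}\label{eq:HJ}
\begin{aligned}
\beta^{-1}\mu_s(\dot h)&=\int\cosh(\nabla h)\,dm_s-1+\mu_s(V_s),\\
\alpha^{-1}\mu_s(\dot g)&=\int\cosh(\nabla g)\,dm_s-1+\mu_s(V_s).
\end{aligned}
\end{equation}
Consider $F(s)\triangleq\mu_s(h_s/\beta-g_s/\alpha)$. When we combine
\eqref{eq:continuity} and \eqref{eq:HJ}, the potential cancels, and
\[
F'(s)=\int\Bigl(\cosh(\nabla h)-\frac\alpha\beta\,\nabla h\,\sinh(\nabla g)
-\cosh(\nabla g)+\nabla g\,\sinh(\nabla g)\Bigr)dm_s .
\]
The integrand is nonnegative by Proposition~\ref{prop:cosh}. Hence $F(0)\le F(T)$.

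It remains to evaluate the endpoints. Let $K_s=\KL{\mu_s}{\nu_0}$. At $s=0$ we have
$g=h=-\frac12\log v_0$ and $d\mu_0/d\nu_0=v_0/Z_\alpha$, so
\[
F(0)=\frac12\Bigl(\frac1\alpha-\frac1\beta\Bigr)(K_0+\log Z_\alpha).
\]
At $s=T$ we have $g=\frac12\log u_T$, $h=\log U_T-g$ and
$d\mu_T/d\nu_0=u_T/Z_\alpha$. Jensen's inequality gives
$\mu_T(\log U_T)\le K_T+\log Z_\beta$, so
\[
F(T)\le\frac1\beta(K_T+\log Z_\beta)
-\frac12\Bigl(\frac1\alpha+\frac1\beta\Bigr)(K_T+\log Z_\alpha).
\]
Rearranging $F(0)\le F(T)$, we obtain
\[
\frac1\beta\log Z_\beta-\frac1\alpha\log Z_\alpha
\ge\frac12\Bigl(\frac1\alpha-\frac1\beta\Bigr)(K_0+K_T).
\]
Drop $K_T\ge0$ and let $T\to\infty$. Since $\int_0^\infty\|V_s\|_\infty ds<\infty$,
the left-hand side tends to $\Lambda_\beta[V]-\Lambda_\alpha[V]$. For the same reason,
$v_0/Z_\alpha$ converges uniformly to $d\mu_\alpha^V/d\nu_0$, and so
$K_0\to\KL{\mu_\alpha^V}{\nu_0}$.
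\end{proof}

\begin{proposition}\label{prop:cosh}
For $a,b\in\R$ and $r\in[0,1]$, we have
$\cosh b-rb\sinh a\ge\cosh a-a\sinh a$.
\end{proposition}

\begin{proof}
By convexity, $\cosh|b|\ge\cosh|a|+(|b|-|a|)\sinh|a|$. Moreover,
$|b|\sinh|a|\ge rb\sinh a$.
\end{proof}

\section{Application to spherical integrals}\label{sec:app}

We work in the setting of Dunkl theory, which contains $I_O$ and $I_U$. Let
$R\subset\R^N$ be a reduced root system, with positive roots $R_+$, reflections
$\sigma_a$ and reflection group $W$. Let $k=(k_a)_{a\in R}$ be a nonnegative
$W$-invariant multiplicity with $\gamma\triangleq\sum_ak_a>0$. Here and below, sums
and products over $a$ run over $R_+$. Put $w(x)=\prod_a|\ip ax|^{2k_a}$, and let $G$
be a standard Gaussian vector in $\R^N$.

In this section $\nabla$ is the Euclidean gradient. For a smooth $W$-invariant
function $\varphi$, define
\[
D_k\varphi(x)=\Delta\varphi(x)+2\sum_ak_a\frac{\ip a{\nabla\varphi(x)}}{\ip ax}.
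\]
On the hyperplane $a^\perp$, the quotient extends continuously with value
$\ip a{\nabla^2\varphi(x)a}/|a|^2$. In particular, $D_k\varphi\le0$ at every local
maximum of $\varphi$.

\begin{fact}[{Dunkl kernel and Bessel function, see \cite[Section 2]{rosler}}]\label{fact:dunkl}
For each $y\in\R^N$, there is a unique real-analytic function $E_k(\cdot,y)$ with
$E_k(0,y)=1$ and
\[
\nabla_xE_k(x,y)+\sum_ak_a\frac{E_k(x,y)-E_k(\sigma_ax,y)}{\ip ax}\,a=E_k(x,y)\,y .
\]
It satisfies $E_k(\sigma x,\sigma y)=E_k(x,y)$ for $\sigma\in W$, and
$E_k(tx,y)=E_k(x,ty)$ for $t\in\R$. The Bessel function
$J_k(x,y)=|W|^{-1}\sum_{\sigma\in W}E_k(x,\sigma y)$ is $W$-invariant in $x$, and
\begin{equation}\label{eq:dunklfacts}
D_kJ_k(\cdot,y)=|y|^2J_k(\cdot,y),\qquad
\E[J_k(G,y)w(G)]=e^{|y|^2/2}\,\E[w(G)].
\end{equation}
\end{fact}

Take the roots $e_i-e_j$, and let $x$ and $y$ be the spectra of real symmetric
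matrices $A$ and $B$. Then $J_{1/2}(x,y)=I_O(A,B)$ and $J_1(x,y)=I_U(A,B)$; see for
instance \cite[Example 2.5]{hm}. Guionnet and Zeitouni \cite{gz} computed the limits
of $N^{-2}\log I_O(NA,B)$ and $N^{-2}\log I_U(2NA,B)$. The first is half of the
second, a relation discussed by Zuber \cite{zuber}. Huang and McSwiggen \cite{hm}
extended such limits to the other classical root systems. For fixed $N$, Graczyk and
Sawyer \cite{gs} estimated $J_k$ in type A from both sides, up to unspecified
constants. We are not aware of an earlier comparison of different multiplicities
with optimal constants in arbitrary rank.

To state ours, fix $y\ne0$ and let $Wy$ be its orbit. Put
$\gamma_y=\sum_{a\not\perp y}k_a$ and $w_y(x)=\prod_{a\perp y}|\ip ax|^{2k_a}$. For
$\theta>0$, define
\[
\Phi_\theta(x)\triangleq\frac1\theta\log J_{\theta k}(\theta x,y),\qquad
C_y(\theta)\triangleq\frac1\theta\log
\frac{\E[w(G)^\theta]}{|Wy|\;\E[w_y(G)^\theta]}-\gamma_y\log\theta .
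\]

\begin{theorem}[Sharp comparison of multiplicities]\label{thm:bessel}
For all $0<\theta<\eta$ and $x\in\R^N$,
\[
0\le\Phi_\eta(x)-\Phi_\theta(x)\le C_y(\eta)-C_y(\theta).
\]
The lower bound is attained exactly when $\ip x\cdot$ is constant on $Wy$. The upper
bound is the limit of the difference along $x=ty$ as $t\to\infty$.
\end{theorem}

\begin{corollary}[Orthogonal and unitary integrals]\label{cor:OU}
Let $\kappa_n=\pi^{(n-1)/2}\Gamma(\frac{n+1}2)$. Let $A$ and $B$ be real symmetric
$N\times N$ matrices, and let $n_1,\dots,n_r$ be the multiplicities of the distinct
eigenvalues of $B$. Then
\[
1\le\frac{I_U(2A,B)}{I_O(A,B)^2}\le\frac{\kappa_N}{\kappa_{n_1}\cdots\kappa_{n_r}}
\le\kappa_N .
\]
For each $B$, the infimum of the ratio over $A$ is $1$, and its supremum is
$\kappa_N/(\kappa_{n_1}\cdots\kappa_{n_r})$.
\end{corollary}

\begin{remark}
Suppose that the spectra $x$ and $y$ are simple. By the formula of Harish-Chandra,
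Itzykson and Zuber \cite{hc,iz}, the first inequality reads
\[
I_O(A,B)\le\Biggl(\frac{\det(e^{2x_iy_j})_{i,j\le N}\;\prod_{j<N}j!}
{\prod_{i<j}2(x_i-x_j)(y_i-y_j)}\Biggr)^{1/2}.
\]
The asymptotic rule relating the two groups is thus an exact inequality for every
$N$. Its logarithmic error is at most $\frac12\log\kappa_N=\frac N4\log N+O(N)$,
whatever the spectra.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:OU}]
The case $B=0$ is trivial. Otherwise, apply Theorem~\ref{thm:bessel} to the roots
$e_i-e_j$ with $k=1$, $\theta=1/2$ and $\eta=1$, taking for $x$ and $y$ the spectra
of $2A$ and $B$. We have $|Wy|=N!/\prod_in_i!$ and
$\gamma_y=\binom N2-\sum_i\binom{n_i}2$. Mehta's integral \cite{fw} states that
\[
\E\prod_{1\le i<j\le n}|G_i-G_j|^{2\theta}
=n!\prod_{j=1}^n\frac{\Gamma(j\theta)}{\Gamma(\theta)} .
\]
Hence $C_y=c_N-\sum_ic_{n_i}$, where
$c_n(\theta)=\frac1\theta\sum_{j\le n}\log\frac{\Gamma(j\theta)}{\Gamma(\theta)}
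-\binom n2\log\theta$. By the duplication formula,
\[
e^{c_n(1)-c_n(1/2)}=\prod_{j=1}^n\frac{\pi\,\Gamma(j)}{2^{j-1}\Gamma(j/2)^2}
=\prod_{j=1}^n\frac{\sqrt\pi\,\Gamma((j+1)/2)}{\Gamma(j/2)}=\kappa_n\ge1 .\qedhere
\]
\end{proof}

The link with Section~\ref{sec:main} is the chain of random reflections on
$\Omega=Wy$, with kernel $P\varphi(z)=\gamma^{-1}\sum_ak_a\varphi(\sigma_az)$. It is
reversible for the uniform law, because each $\sigma_a$ is an involution. The
following representation of the Dunkl kernel appears, in terms of occupation
measures, in the work of Jiang, Jing, Liu and Wang \cite[Section 2]{jjlw}. We include
its short proof.

\begin{lemma}[see \cite{jjlw}]\label{lem:rep}
If $X\sim\MSB(\gamma,P)$, then $E_k(x,z)=\E[e^{X(\ip x\cdot)}\mid\omega_1=z]$ for all
$z\in Wy$. Consequently, $J_k(x,y)=\E[e^{X(\ip x\cdot)}]$.
\end{lemma}

\begin{proof}
Let $u(t,z)=E_k(tx,z)$. Write the defining equation of $E_k(\cdot,z)$ at the point
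$tx$, and take its scalar product with $x$. For $t>0$, this gives
\begin{equation}\label{eq:radial}
\partial_tu(t,z)=\ip xz\,u(t,z)+\frac1t\sum_ak_a\bigl(u(t,\sigma_az)-u(t,z)\bigr).
\end{equation}
So $v_s=u(e^{-s},\cdot)$ solves $\dot v_s=-(\gamma L+e^{-s}\ip x\cdot)v_s$, and
$v_T\to1$ as $T\to\infty$. Fact~\ref{fact:FK} and \eqref{eq:occupation} give the
result.
\end{proof}

In particular, $E_k>0$, the function $\log J_k(\cdot,y)$ is convex, and
\begin{equation}\label{eq:growth}
\log J_k(x,y)\le\max_{z\in Wy}\ip xz .
\end{equation}

\begin{remark}
Take the roots $e_i-e_j$, the constant multiplicity $\theta$, and $y=e_1$. The
process $s\mapsto\xi_{\gamma s}$ then jumps from $e_i$ to every other $e_j$ at rate
$\theta$. This amounts to uniform resampling at rate $N\theta$, so $X$ has the
Dirichlet law with parameters $(\theta,\dots,\theta)$. This is the rank-one case
covered by Theorem~\ref{thm:source}. For general $y$, the atoms perform the random
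transposition shuffle of the coordinates of $y$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:bessel}]
Replacing $k$ by $\theta k$ multiplies $\gamma$ by $\theta$ and leaves $P$ unchanged.
By Lemma~\ref{lem:rep}, $\Phi_\theta(x)=\gamma\Lambda_{\theta\gamma}(f)$ with
$f=\ip x\cdot/\gamma$. The lower bound and its equality case now follow from
Theorem~\ref{thm:main}.

For the upper bound we use a maximum principle. For smooth invariant $\varphi$,
\[
D_{\theta k}e^{\theta\varphi}=\theta^2e^{\theta\varphi}
\Bigl(\frac1\theta\Delta\varphi+|\nabla\varphi|^2
+2\sum_ak_a\frac{\ip a{\nabla\varphi}}{\ip ax}\Bigr).
\]
By \eqref{eq:dunklfacts}, the bracket equals $|y|^2$ for $\varphi=\Phi_\theta$. The
same identity for $\eta$ shows that the bracket equals
$|y|^2+(\frac1\theta-\frac1\eta)\Delta\Phi_\eta$ for $\varphi=\Phi_\eta$. Since
$\Phi_\eta$ is convex, the operator $\mathcal H=D_{\theta k}-\theta^2|y|^2$ satisfies
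\begin{equation}\label{eq:sub}
\mathcal He^{\theta\Phi_\theta}=0,\qquad \mathcal He^{\theta\Phi_\eta}\ge0 .
\end{equation}

We next control both functions at infinity. Apply Lemma~\ref{lem:asymp} below to the
multiplicity $\theta k$, with $\theta t$ in place of $t$. Uniformly for $x$ near $y$,
\[
\Phi_\theta(tx)=t\ip xy-\gamma_y\log t+d_\theta(x)+o(1)\qquad(t\to\infty),
\]
where $d_\theta$ is continuous and $d_\theta(y)=C_y(\theta)-\log\Pi_y$. The same
expansion holds for $\eta$. This proves the claim about the ray $x=ty$.

Fix $C>C_y(\eta)-C_y(\theta)$, and let $S$ be the sphere of radius $|y|$ centered at
$0$. By the expansion and by $W$-invariance, there is an open neighborhood
$\mathcal N$ of $Wy$ in $S$ such that
\[
\Phi_\eta(tx)\le\Phi_\theta(tx)+C\qquad
\text{for all $x\in\mathcal N$ and all large $t$.}
\]
Since $S\setminus\mathcal N$ is compact, there is $\ell\in(0,|y|)$ such that
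$\max_{z\in Wy}\ip xz\le\ell|x|$ on this set. By \eqref{eq:growth},
$\Phi_\eta(tx)\le\ell|tx|$ for all $x\in S\setminus\mathcal N$ and $t>0$.

Choose $\kappa\in(\theta\ell,\theta|y|)$, and let $b(x)=\exp(\kappa\sqrt{M^2+|x|^2})$.
Direct differentiation gives
\[
D_{\theta k}b\le\bigl(\kappa^2+\kappa(N+2\theta\gamma)/M\bigr)\,b,
\]
so $\mathcal Hb\le0$ once $M$ is large enough. For $\varepsilon>0$, consider the
smooth invariant function
\[
\psi=e^{\theta\Phi_\eta}-e^{\theta C}e^{\theta\Phi_\theta}-\varepsilon b .
\]
By \eqref{eq:sub}, $\mathcal H\psi\ge0$. By the two estimates at infinity, $\psi\le0$
outside a ball. If $\psi$ were positive somewhere, it would attain a positive
maximum, and at that point $\mathcal H\psi\le-\theta^2|y|^2\psi<0$. This is a
contradiction, so $\psi\le0$ everywhere. Let $\varepsilon\downarrow0$, and then let
$C\downarrow C_y(\eta)-C_y(\theta)$.
\end{proof}

For regular $x$ and $y$, asymptotics of the following kind are due to R\"osler and
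de Jeu \cite{rdj}. We give a proof that also covers singular points.

\begin{lemma}\label{lem:asymp}
Let $\mathcal U=\{x:\ip xy>\ip xz\text{ for all }z\in Wy\setminus\{y\}\}$, which is an
open convex set containing $y$. There is a continuous function
$c\colon\mathcal U\to(0,\infty)$ such that
\[
t^{\gamma_y}e^{-t\ip xy}J_k(tx,y)\longrightarrow c(x)\qquad(t\to\infty),
\]
locally uniformly on $\mathcal U$. Moreover, with
$\Pi_y=\prod_{a\not\perp y}|\ip ay|^{2k_a}$,
\[
c(y)=\frac{\E[w(G)]}{|Wy|\;\Pi_y\,\E[w_y(G)]}.
\]
\end{lemma}

\begin{proof}
Fix $x\in\mathcal U$, and choose $\delta>0$ such that $\ip x{y-z}\ge\delta$ for all
$z\in Wy\setminus\{y\}$. With $u$ as in \eqref{eq:radial}, put
\[
p(t)=t^{\gamma_y}e^{-t\ip xy}u(t,y),\qquad
q(t)=t^{\gamma_y}e^{-t\ip xy}\sum_{z\in Wy\setminus\{y\}}u(t,z).
\]
Equation \eqref{eq:radial} at $z=y$, and its sum over $z\in Wy$, give respectively
\[
0\le p'\le\frac\gamma t\,q,\qquad (p+q)'\le\frac\gamma t(p+q)-\delta q .
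\]
The ratio $r=q/p$ thus satisfies $r'\le\gamma(1+r)/t-\delta r$. For
$t\ge2\gamma/\delta$ this implies $r'\le\gamma/t-\delta r/2$, so $r=O(1/t)$. Hence
$0\le(\log p)'=O(t^{-2})$, and $p+q$ has a finite positive limit. This proves
pointwise convergence. The functions $x\mapsto\log(t^{\gamma_y}e^{-t\ip xy}J_k(tx,y))$
are convex, so the convergence is locally uniform and the limit is continuous.

To find $c(y)$, apply the second identity in \eqref{eq:dunklfacts} to $ty$:
\[
\E[w(G)]=(2\pi)^{-N/2}\int_{\R^N}J_k(tx,y)\,e^{-(|x|^2+t^2|y|^2)/2}\,w(x)\,dx .
\]
Choose $\varepsilon>0$ so that the closed ball $\overline B(y,\varepsilon)$ lies in
$\mathcal U$. The balls $B(tz,\varepsilon t)$, $z\in Wy$, are then disjoint, and by
invariance they contribute equally to the integral. By \eqref{eq:growth}, the
integrand is at most $w(x)\sum_{z\in Wy}e^{-|x-tz|^2/2}$. The complement of these
balls therefore contributes $o(1)$.

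On $B(ty,\varepsilon t)$, write $x=ty+\zeta$, so that $tx=t^2(y+\zeta/t)$. By the
first part, uniformly on this ball, the integrand equals
\[
\bigl(c(y+\zeta/t)+o(1)\bigr)\,e^{-|\zeta|^2/2}\,w_y(\zeta)
\prod_{a\not\perp y}|\ip a{y+\zeta/t}|^{2k_a}.
\]
Dominated convergence now gives $\E[w(G)]=|Wy|\,c(y)\,\Pi_y\,\E[w_y(G)]$.
\end{proof}

\section{Conclusion}

The superadditivity of the CGF of a DP is an instance of a general property of
reversible chains: running the chain faster increases the normalized CGF. This
property needs no Beta--Gamma algebra, and for time-dependent potentials it
characterizes reversibility among finite irreducible chains. Independent atoms give
a strengthening of the result of \cite{source}. Atoms moved by random reflections
give an inequality between spherical integrals of arbitrary rank, and we have
determined its largest possible defect exactly.

\begin{thebibliography}{99}

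\bibitem{cgp} Y.~Chen, T.~T. Georgiou and M.~Pavon, \emph{On the relation between
optimal transport and Schr\"odinger bridges: a stochastic control viewpoint},
J. Optim. Theory Appl. \textbf{169} (2016), 671--691.

\bibitem{ct} G.~Conforti and L.~Tamanini, \emph{A formula for the time derivative of
the entropic cost and applications}, J. Funct. Anal. \textbf{280} (2021), 108964.

\bibitem{dls} Z.~Dietz, W.~Lippitt and S.~Sethuraman, \emph{Stick-breaking processes,
clumping, and Markov chain occupation laws}, arXiv:1901.08135.

\bibitem{ferguson} T.~S. Ferguson, \emph{A Bayesian analysis of some nonparametric
problems}, Ann. Statist. \textbf{1} (1973), 209--230.

\bibitem{fw} P.~J. Forrester and S.~O. Warnaar, \emph{The importance of the Selberg
integral}, Bull. Amer. Math. Soc. \textbf{45} (2008), 489--534.

\bibitem{ganesh} A.~J. Ganesh and N.~O'Connell, \emph{A large-deviation principle for
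Dirichlet posteriors}, Bernoulli \textbf{6} (2000), 1021--1034.

\bibitem{gs} P.~Graczyk and P.~Sawyer, \emph{Sharp estimates for $W$-invariant Dunkl
and heat kernels in the $A_n$ case}, arXiv:2111.13529.

\bibitem{gz} A.~Guionnet and O.~Zeitouni, \emph{Large deviations asymptotics for
spherical integrals}, J. Funct. Anal. \textbf{188} (2002), 461--515.

\bibitem{hc} Harish-Chandra, \emph{Differential operators on a semisimple Lie
algebra}, Amer. J. Math. \textbf{79} (1957), 87--120.

\bibitem{hm} J.~Huang and C.~McSwiggen, \emph{Asymptotics of generalized Bessel
functions and weight multiplicities via large deviations of radial Dunkl processes},
arXiv:2305.04131.

\bibitem{iz} C.~Itzykson and J.-B. Zuber, \emph{The planar approximation. II},
J. Math. Phys. \textbf{21} (1980), 411--421.

\bibitem{jjlw} Z.~Jiang, N.~Jing, N.~Liu and X.~Wang, \emph{Absolute continuity of
Dunkl intertwining measures via reflection chains}, arXiv:2611.38408.

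\bibitem{mpr} A.~Mielke, M.~A. Peletier and D.~R.~M. Renger, \emph{On the relation
between gradient flows and the large-deviation principle, with applications to Markov
chains and diffusion}, Potential Anal. \textbf{41} (2014), 1293--1327.

\bibitem{perrault1} P.~Perrault, \emph{Perturbed Kullback--Leibler deviation bounds
for Dirichlet processes}, arXiv:2503.17255.

\bibitem{perrault2} P.~Perrault, \emph{Sharper perturbed-Kullback--Leibler exponential
tail bounds for Beta and Dirichlet distributions}, arXiv:2508.07991.

\bibitem{source} P.~Perrault, D.~Belomestny, P.~M\'enard, \'E.~Moulines, A.~Naumov,
D.~Tiapkin and M.~Valko, \emph{A new bound on the cumulant generating function of
Dirichlet processes}, arXiv:2409.18621.

\bibitem{rosler} M.~R\"osler, \emph{Dunkl operators: theory and applications},
Orthogonal Polynomials and Special Functions, Lecture Notes in Math. 1817, Springer,
2003, pp.~93--135.

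\bibitem{rdj} M.~R\"osler and M.~de Jeu, \emph{Asymptotic analysis for the Dunkl
kernel}, J. Approx. Theory \textbf{119} (2002), 110--126.

\bibitem{sethuraman} J.~Sethuraman, \emph{A constructive definition of Dirichlet
priors}, Statist. Sinica \textbf{4} (1994), 639--650.

\bibitem{wu} L.~Wu, \emph{A deviation inequality for non-reversible Markov processes},
Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{36} (2000), 435--445.

\bibitem{zuber} J.-B. Zuber, \emph{The large-$N$ limit of matrix integrals over the
orthogonal group}, J. Phys. A \textbf{41} (2008), 382001.

\end{thebibliography}

\end{document}
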